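# Optimal Complexity of Posterior Sampling with Biased Stochastic Solvers via Randomized Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical tempering of Martínek, Hofstadler, Cox and Scheichl accelerates pseudo-marginal Sequential Monte Carlo (SMC) by a factor proportional to the number of tempering stages, but its cost for $N$ particles remains of order $N^{3/2}\log N$. We determine how far this cost can fall if the particles must be jointly within total variation $\eta\le1/8$ of $N$ independent posterior draws. The solver is a black box. A call at accuracy $S$ costs $S$, and its error in the potential is symmetric noise of size $S^{-b}$ plus a remainder of size $S^{-a}$, where $0<b<\min(a,1)$. For bounded potentials and a non-atomic prior, we prove that the optimal worst-case expected cost has exact order $N(\sqrt N/\eta)^{(1-b)/a}$ as $\eta/\sqrt N\to0$. At the Monte Carlo rates $(a,b)=(1,\frac12)$ and fixed $\eta$, this is $N^{5/4}$, whereas samplers whose particles share their solver accuracies need order $N^{3/2}$. At the same rates, we also find the optimal exponent for every Hölder class of potentials under the uniform prior on a cube.

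## 1 Introduction

In a Bayesian inverse problem, the likelihood depends on a forward map $G$. Often $G$ is available only through a *stochastic solver*, whose accuracy and cost grow with a parameter $S$. The resulting likelihood estimator is biased, so pseudo-marginal methods [2] target an approximate posterior, typically at distance $O(1/S)$ from the true one.

Martínek, Hofstadler, Cox and Scheichl [1] let the accuracy increase geometrically over the $T$ stages of a tempered SMC sampler. Building on [3], they prove a speedup proportional to $T$; a related gain is obtained in [4] by varying chain lengths. In [1, Theorem 4.2], each of the $N$ particles still makes order $\log N$ calls at the final accuracy $S_T\asymp\sqrt N$. The total cost is thus of order $N^{3/2}\log N$. The authors suggest further savings from hierarchies within the mutation stages [1, Remark 3.2 and Section 7].

We ask how much *any* use of the solver hierarchy can save. As in [1, Section 5], we compare the joint law of the particles with a product measure. For Monte Carlo rates, bounded potentials, a non-atomic prior and a fixed total variation tolerance of at most $1/8$, the answer is
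$$
\text{optimal worst-case cost of }N\text{ posterior draws}\;\asymp\;N^{5/4}.
$$
Each draw costs the square root of one call at accuracy $S_T$.

The intuition is as follows. Calls at accuracies $S$ and $S/2$ differ by about $S^{-1/2}$. Their difference affects an accept/reject decision with about that probability, so it should be computed only that often. Conversely, shifting the potential by $1/S$ may change the law of a call at accuracy $S$ by only $S^{-1/2}$, and leave cheaper calls unchanged. The law of a draw must move by $1/S$, so a fraction $S^{-1/2}$ of the draws needs an accurate call.

Several ingredients are known. Randomized telescoping sums are due to McLeish [5] and Rhee and Glynn [6]. Their pseudo-marginal versions [7, 8] produce signed samples, and the signs cannot be removed in general [9]. Almost sure or monotone bounds permit exact decisions [10], but our solver supplies neither. We use the Poisson acceptance rule of [11] with clipped estimators, as do Chen, Chewi, Daskalakis and Rakhlin [12]. We also use median amplification [13] and Assouad's hypercube construction [14].

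The closest complexity result is in [12]. It concerns one draw from a log-concave target with an unbiased oracle of fixed cost. The dependence on $\eta$ is polylogarithmic for light tails and $1/\eta$ under a variance bound; see also [15]. Biased oracles with priced accuracy are studied for optimization in [16]. Two steps are new here. We show that clipping a multilevel estimator at the noise scale creates bias only at the smaller scale of the remainder. We also show that sharing calls among many draws cannot beat the resulting cost.

Our contributions are the following.

1. We give a sampler and a matching lower bound for all adaptive black-box samplers, under Assumption 2.1 and for non-atomic priors. As $\eta/\sqrt N\to0$, the bounds agree up to a factor depending only on the two rates (Theorem 3.1).
2. At Monte Carlo rates, samplers that use each accuracy for all particles have worst-case cost at least of order $N^{3/2}$. This holds however the hierarchy is arranged over tempering and mutation stages (Corollary 5.4).
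3. The cost $N^{5/4}$ is attained for sample-mean solvers with bias $O(1/S)$ under a third-moment condition. With only a variance bound, order $N^{3/2}$ is needed (Section 6.1).
4. For $C^\alpha$ potentials, the uniform prior on $[0,1]^d$ and Monte Carlo rates, we determine the cost up to logarithms. The exponent has transitions at $\alpha=d/2$ and $\alpha=d$ (Theorem 6.3).

The lower bounds concern sampling. If only expectations are needed, multilevel estimators [17] can be cheaper. The main lower bound also uses a biased solver. The theory of [1] allows this, although the experiments there use unbiased solvers.

Section 2 fixes the model and Section 3 presents the algorithm. Sections 4 and 5 prove the upper and lower bounds, and Section 6 gives two applications. The appendix contains the remaining technical proofs.

## 2 Posterior sampling with stochastic forward solvers

Let $\mu_0$ be a prior on a Polish space $\mathcal U$, and let $G:\mathcal U\to\mathbb R^m$ be measurable. Given data $y$ and a noise covariance $\Gamma$, the potential and the posterior are
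$$
\Phi(u)=\tfrac12\|y-G(u)\|_{\Gamma^{-1}}^2,\qquad \mu^\star(\mathrm du)=z^{-1}e^{-\Phi(u)}\mu_0(\mathrm du),
$$
where $z$ is the normalizing constant.

A *call* at $(u,S)$, with $S\ge1$, costs $S$. It returns $\widetilde G(u,E)$, where $E\sim\kappa_S(u,\cdot)$ is fresh noise. We write $\widetilde\Phi_S(u)\ge0$ for the potential computed from this output.

**Assumption 2.1.** Fix $0<b<\min(a,1)$, $\sigma,B>0$ and $\overline\Phi\ge3$. The potential satisfies $\Phi\le\overline\Phi$. For every $u$ and $S\ge1$, there is a pair of real random variables $(Z,R)$ with
$$
\widetilde\Phi_S(u)-\Phi(u)\overset d=Z+R,\qquad Z\overset d=-Z,\qquad \mathbb E|Z|\le\sigma S^{-b},\qquad \mathbb E|R|\le BS^{-a}.
$$

The variables $Z$ and $R$ may be dependent, and their laws are unknown. The remainder $R$ absorbs solver bias, skewness and the nonlinearity of the potential.

A *sampler* is a randomized algorithm that knows $\mu_0,y,\Gamma$ and the constants above. It chooses its calls and its stopping time adaptively, and returns $u^1,\dots,u^N$. Its *cost* is the expected sum of the accuracies of its calls. It is *$(N,\eta)$-accurate* if
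$$
\big\|\mathrm{Law}(u^1,\dots,u^N)-(\mu^\star)^{\otimes N}\big\|_{tv}\le\eta,
$$
where $\|\mu-\nu\|_{tv}=\sup_A|\mu(A)-\nu(A)|$.

For a fixed prior, let $\mathcal C(N,\eta)$ be the infimum of the worst-case cost over samplers that are $(N,\eta)$-accurate on all problems satisfying Assumption 2.1. Throughout,
$$
0<\eta\le\tfrac18,\qquad \varepsilon=\eta/\sqrt N .
$$
The scale $\varepsilon$ comes from the usual $\chi^2$ bound. If $|\mathrm d\nu/\mathrm d\mu^\star-1|\le x\le N^{-1/2}$, then
$$
\|\nu^{\otimes N}-(\mu^\star)^{\otimes N}\|_{tv}\le\tfrac12\big((1+x^2)^N-1\big)^{1/2}\le\sqrt N\,x. \tag{1}
$$

For comparison, suppose that [1, Assumption 5.3] holds and that the likelihood bias is uniformly $O(1/S)$. By (1) and [1, Theorem 5.5], hierarchical SMC is then $(N,\eta)$-accurate after order $\log(N/\eta)$ final transitions at accuracy $S_T\asymp1/\varepsilon$. Its cost is $O(N^{3/2}\eta^{-1}\log(N/\eta))$.

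**Remark 2.2.** Our model covers standard SMC, the `Generalized` update, two-stage mutation and the adaptive accuracy rule of [1]. It excludes the `Classical` update, which needs the latent noise and its density. For an additive solver, knowing the noise would reveal $G(u)$ in one call.

## 3 Randomized hierarchies

The sampler starts from a cheap *pilot* value $P\approx\Phi(u)$. It then uses a bounded random correction $D$ whose mean is close to $\Phi(u)-P$. Write $[x]_w=\max(-w,\min(x,w))$.

Fix a tolerance $\tau\in(0,\frac14]$ and a width $w\in(0,1]$. Let $S_0=S_0(w)$ be the smallest $S\ge1$ such that
$$
BS^{-a}\le\sigma S^{-b}\le(1-2^{-b})\,w/64. \tag{2}
$$
Set
$$
S_l=2^lS_0,\qquad s_l=\sigma S_l^{-b},\qquad r_l=BS_l^{-a},\qquad q=\lceil\log_2(1/\tau)\rceil,\qquad \bar a=\lceil a\rceil+1.
$$
Let $L\ge1$ be the smallest integer with $r_L\le\tau$ and $2^L\ge q$. Define
$$
k_0=\bar aL+2q,\quad p_0=\tfrac12,\qquad k_l=\bar a(L-l),\quad p_l=32s_{l-1}/w\quad(1\le l\le L).
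$$
By (2), $\sum_lp_l\le1$. Let $M_l$ denote the median of $2k_l+1$ fresh copies of $\widetilde\Phi_{S_l}(u)$, and put $M_{-1}=P$.

> **Algorithm 1: Bounded correction**
>
> **Input:** point $u$, pilot $P$, width $w$, tolerance $\tau$.
>
> 1. Select $l\in\{0,\dots,L\}$ with probability $p_l$. With the remaining probability, return $D=0$.
> 2. Generate $M_l$ and $M_{l-1}$ independently, and return $D=[(M_l-M_{l-1})/p_l]_w$.

> **Algorithm 2: One posterior draw**
>
> **Input:** tolerance $\tau$. Set $w=1$ and $k=q+\lceil2\overline\Phi\rceil$.
>
> 1. Draw $u\sim\mu_0$, and let $P$ be the median of $2k+1$ copies of $\widetilde\Phi_{S_0}(u)$. Continue with probability $e^{-P}$; otherwise restart.
> 2. Draw $J\sim\mathrm{Poisson}(2)$ and independent outputs $D_1,\dots,D_J$ of Algorithm 1 at $(u,P)$. Return $u$ with probability $\prod_{j\le J}(1-D_j)/2$; otherwise restart.

The main result says that independent runs of Algorithm 2 have optimal order.

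**Theorem 3.1 (Optimal complexity).** *Consider the problems satisfying Assumption 2.1 with a non-atomic prior. There are $c,C>0$ depending only on $(a,b)$, and $\varepsilon_0>0$ depending only on $(a,b,\sigma,B,\overline\Phi)$, such that*
$$
c\,N\sigma\,(B/\varepsilon)^{(1-b)/a}\le\mathcal C(N,\eta)\le C\,N\sigma\,(B/\varepsilon)^{(1-b)/a}
$$
*for all $N\ge1$ and $\eta\le1/8$ with $\varepsilon=\eta/\sqrt N\le\varepsilon_0$. In particular, for $(a,b)=(1,\frac12)$,*
$$
\mathcal C(N,\eta)\asymp\sigma\sqrt B\,N^{5/4}\eta^{-1/2}.
$$

The upper bound is proved in Section 4 and the lower bound in Section 5.

## 4 Complexity of the randomized hierarchy

In this section, $C$ denotes constants depending only on $(a,b)$.

### 4.1 Bias and cost of the correction

At the finest levels, clipping can occur with constant probability. A direct tail bound would then give a bias of order $s_L$, whereas we need order $r_L$. We obtain this by comparing each median with the median of its symmetric parts.

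**Lemma 4.1.** *Let $(Z_i,R_i)$, $1\le i\le2k+1$, be i.i.d. with $\mathbb E|Z_i|\le s$ and $\mathbb E|R_i|\le r\le s$. Let $M$ and $M'$ be the medians of $(Z_i+R_i)_i$ and $(Z_i)_i$, and let $H=\{\max(|M|,|M'|)>16s\}$. Then*
$$
\mathbb P(H)\le2^{-k},\qquad \mathbb E|M-M'|\le(2k+1)r,
$$
$$
\mathbb E\big[|M-M'|\mathbf 1_H\big]\le(2k+1)2^{-k}r,\qquad \mathbb E\big[|M|\mathbf 1_H\big]\le2(2k+1)2^{-k}s .
$$

*Proof.* Call $i$ large if $|Z_i|+|R_i|>16s$. By Markov's inequality, this has probability at most $1/8$. On $H$, at least $k+1$ indices are large. Hence, for each $i$, $H$ is contained in the event $H_i$ that at least $k$ indices other than $i$ are large.

The event $H_i$ is independent of $(Z_i,R_i)$, and $\mathbb P(H_i)\le\binom{2k}{k}8^{-k}\le2^{-k}$. The claims now follow from $|M-M'|\le\sum_i|R_i|$ and $|M|\le\sum_i(|Z_i|+|R_i|)$. ∎

**Proposition 4.2.** *Under Assumption 2.1, for every $u$ and $P$, Algorithm 1 returns $D\in[-w,w]$ at expected cost at most*
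$$
C\Big(\frac\sigma w\,(B/\tau)^{(1-b)/a}+qS_0(w)\Big). \tag{3}
$$
*If $|P-\Phi(u)|\le w/4$, then $|P+\mathbb ED-\Phi(u)|\le C\tau$.*

*Proof.* The function $\psi_l(x)=x-[x]_{p_lw}$ is odd and 1-Lipschitz. Telescoping gives
$$
P+\mathbb ED=\mathbb EM_L-\sum_{l=0}^L\mathbb E\psi_l(M_l-M_{l-1}). \tag{4}
$$
Since $k_L=0$, the variable $M_L$ is a single call, and $|\mathbb EM_L-\Phi(u)|\le r_L\le\tau$.

Apply Lemma 4.1 to each $M_l-\Phi(u)$. Denote the associated symmetric median by $M_l'$ and the exceptional event by $H_l$.

Let $l\ge1$. The difference $M_l'-M_{l-1}'$ is symmetric, so $\mathbb E\psi_l(M_l'-M_{l-1}')=0$. Outside $H_l\cup H_{l-1}$, both $M_l-M_{l-1}$ and $M_l'-M_{l-1}'$ have modulus at most $32s_{l-1}=p_lw$, and $\psi_l$ vanishes at both. Therefore
$$
\begin{aligned}
|\mathbb E\psi_l(M_l-M_{l-1})|
&\le\sum_{i,j\in\{l-1,l\}}\mathbb E\big[|M_i-\Phi(u)-M_i'|\,\mathbf 1_{H_j}\big]\\
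&\le4(2k_{l-1}+1)\,2^{-k_l}\,r_{l-1}\\
&\le2^{a+2}(2k_{l-1}+1)\,2^{-(L-l)}\,\tau .
\end{aligned}
$$
The terms with $i\ne j$ use independence of the two levels. The last line uses $r_{l-1}\le2^{a(L-l+1)}\tau$ and $\bar a\ge a+1$.

For $l\ge2$ we have $k_{l-1}=\bar a(L-l+1)$, so these bounds sum to at most $C\tau$. The bound for $l=1$ is also at most $C\tau$, because $q\le2^L$.

Now let $l=0$. Since $16s_0\le w/4$ and $|P-\Phi(u)|\le w/4$, we have
$$
|\psi_0(M_0-P)|\le|M_0-\Phi(u)|\,\mathbf 1_{H_0}.
$$
The expectation of the right side is at most $2(2k_0+1)2^{-k_0}\le C2^{-k_0/2}\le C\tau$. Substituting into (4) proves the bias bound.

For the cost, note that $r_0\le1$ implies $L\le Cq$. Levels $0$ and $1$ thus contribute at most $CqS_0$. The other levels contribute at most
$$
\sum_{l=2}^L3p_l(2k_{l-1}+1)S_{l-1}\le\frac{C\sigma}w\sum_{l=2}^L(L-l+1)S_{l-1}^{1-b}\le\frac{C\sigma}wS_L^{1-b}.
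$$
Minimality of $L$ gives $S_L\le2\max\{(B/\tau)^{1/a},qS_0\}$. Finally, $\sigma(qS_0)^{1-b}/w\le qS_0$ by (2), which proves (3). ∎

### 4.2 Error and cost of the sampler

**Theorem 4.3.** *Under Assumption 2.1 and for any prior, there is $C_1=C_1(a,b)\ge1$ such that $N$ independent runs of Algorithm 2 with $\tau=\varepsilon/C_1$ are $(N,\eta)$-accurate. Their cost is at most*
$$
CN\Big(\sigma(B/\varepsilon)^{(1-b)/a}+z^{-1}S_0(1)\big(\overline\Phi+\log(1/\varepsilon)\big)\Big). \tag{5}
$$

*Proof.* For i.i.d. variables $W_j\in[-1,1]$ and an independent $J\sim\mathrm{Poisson}(2)$,
$$
\mathbb E\prod_{j\le J}\frac{1-W_j}2=e^{-1-\mathbb EW_1}. \tag{6}
$$
Write $\overline D=\mathbb E[D\mid u,P]$. By (6), the output of Algorithm 2 has density with respect to $\mu_0$ proportional to $\mathbb E[e^{-P-\overline D}\mid u]$.

By Lemma 4.1, the inequality $|P-\Phi(u)|\le1/4$ fails with probability at most $2^{-k}\le\tau e^{-\overline\Phi}$. When it holds, Proposition 4.2 applies. When it fails, we still have $P\ge0$ and $\overline D\ge-1$. Hence
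$$
(1-\tau)e^{-C\tau}\le e^{\Phi(u)}\,\mathbb E[e^{-P-\overline D}\mid u]\le e^{C\tau}+e\tau .
$$
After normalization, the output density with respect to $\mu^\star$ is within $C_1\tau=\varepsilon$ of $1$, for a suitable $C_1$. Accuracy follows from (1).

Whenever Step 2 is reached, it succeeds with probability at least $e^{-2}$ and has expected cost at most twice (3). Step 1 costs $(2k+1)S_0$ and continues with probability at least $\frac34e^{-1/4}z\ge z/2$. Per draw, the expected numbers of executions of Steps 2 and 1 are therefore at most $e^2$ and $2e^2/z$. This gives (5). ∎

Since $z\ge e^{-\overline\Phi}$, the first term of (5) dominates for small $\varepsilon$. This proves the upper bound of Theorem 3.1. The factor $z^{-1}$, which tempering is designed to avoid, multiplies only calls at the fixed accuracy $S_0(1)$.

## 5 Lower bounds for adaptive samplers

### 5.1 The information needed for $N$ draws

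Partition $\mathcal U$ into cells $\mathcal U_1,\dots,\mathcal U_n$ of equal prior mass. Choose functions $\varphi_j$ that vanish outside $\mathcal U_j$, have symmetric laws under $\mu_0$, and satisfy
$$
|\varphi_j|\le1,\qquad\int\varphi_j^2\,\mathrm d\mu_0=\frac1{2n}.
$$
For a non-atomic prior, we may let $\varphi_j$ equal $1$ and $-1$ on two quarters of the cell, and $0$ elsewhere.

Put $\delta=40\varepsilon$ and assume $\delta\le1/2$. For $\omega\in\{-1,1\}^n$, define
$$
g_\omega=\sum_j\omega_j\varphi_j,\qquad\Phi_\omega=2-\log(1+\delta g_\omega),\qquad G_\omega=\sqrt{2\Phi_\omega}. \tag{7}
$$
With scalar data $y=0$ and $\Gamma=1$, the posterior is $\mu_\omega=(1+\delta g_\omega)\mu_0$. Moreover, $|\Phi_\omega-2|\le2\delta$ and $|G_\omega-2|\le2\delta$.

We need a test that detects these perturbations but depends weakly on each sign. With $t=1/(2\sqrt N)$ and $V_j=\sum_{i=1}^N\varphi_j(u^i)$, let
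$$
F^\circ_\omega=\sin\Big(t\sum_j\omega_jV_j\Big),\qquad F_\omega=\sin\Big(t\sum_j\omega_j[V_j]_K\Big).
$$

**Lemma 5.1.** *For every $\omega$, we have $\int F_\omega^\circ\,\mathrm d\mu_\omega^{\otimes N}\ge4\eta$. There is an absolute constant $K_0$ such that, for $K=K_0\sqrt{1+N/n}$,*
$$
2^{-n}\sum_\omega\int F_\omega\,\mathrm d\mu_\omega^{\otimes N}\ge3\eta .
$$

The proof is in Appendix A.

Call a family of solvers for (7) *local* if the law of a call at $u\in\mathcal U_j$ depends on $\omega$ only through $\omega_j$. Let $v(u,S)$ be the total variation distance between the two possible laws of that call.

**Theorem 5.2.** *For a local family, consider a sampler that has finite cost and is $(N,\eta)$-accurate for every $\omega$. If $\omega$ is uniformly distributed, then, with an absolute constant $c>0$,*
$$
\mathbb E\sum_{\text{calls }(u,S)}v(u,S)\ge c\,\varepsilon\sqrt{N\min(n,N)} .
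$$
*In particular, if $v(u,S)\le\lambda S$ for all $(u,S)$, the cost for some $\omega$ is at least $c\,\varepsilon\lambda^{-1}\sqrt{N\min(n,N)}$.*

*Proof.* Include the sampler's internal randomness in its history. Each call contributes a likelihood factor that involves only one sign. Given the history, the signs are therefore independent. Denote their conditional means by $m_j$; initially all are zero.

Consider a call in $\mathcal U_j$. Let $f^\pm$ be the densities of its two possible laws with respect to a common measure. Its predictive density is $f=\frac12(1+m_j)f^++\frac12(1-m_j)f^-$. By Bayes' formula, only $m_j$ changes, and its increment is
$$
(1-m_j^2)\,\frac{f^+-f^-}{2f}.
$$
The conditional expected modulus of this increment is at most $v(u,S)$. The sampler stops almost surely, so at its stopping time
$$
\mathbb E\sum_j|m_j|\le\mathbb E\sum_{\text{calls}}v(u,S). \tag{8}
$$

Now condition on the final history, which fixes the output. As a function of $\omega$, $F_\omega$ is odd, so it has mean zero under uniform signs. Flipping one sign changes it by at most $2tK$. The conditional signs can be coupled to uniform signs so that coordinate $j$ differs with probability $|m_j|/2$. Thus
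$$
\big|\mathbb E[F_\omega\mid\text{history}]\big|\le tK\sum_j|m_j|. \tag{9}
$$

On the other hand, accuracy and Lemma 5.1 give $\mathbb EF_\omega\ge3\eta-2\eta=\eta$. By (8) and (9),
$$
\mathbb E\sum_{\text{calls}}v(u,S)\ge\frac\eta{tK}=\frac{2N\varepsilon}{K_0\sqrt{1+N/n}}\ge\frac{\sqrt2}{K_0}\,\varepsilon\sqrt{N\min(n,N)} .\qquad∎
$$

### 5.2 A hard solver

**Example 5.3.** Let $S_*=(B/(2\delta))^{1/a}$ and $h_S=\min(\frac12,\sigma S^{-b})$. Since $a>b>0$, for small $\varepsilon$ we have $S_*\ge1$ and $2\delta\le\sigma S_*^{-b}\le\frac12$. On the noise space $[1,3]$, set $\widetilde G(u,e)=\sqrt{2e}$, so that the computed potential is $e$. Let
$$
\kappa_S(u,\cdot)=\begin{cases}\mathrm{Unif}[2-2h_S,\;2+2h_S],&S<S_*,\\[2pt] \mathrm{Unif}[\Phi_\omega(u)-h_S,\;\Phi_\omega(u)+h_S],&S\ge S_*.\end{cases}
$$
This solver does not resolve the perturbation below accuracy $S_*$.

*Proof of the lower bound in Theorem 3.1.* Example 5.3 satisfies Assumption 2.1, with $Z$ the centered uniform noise. Indeed, $|R|\le2\delta\le BS^{-a}$ for $S<S_*$, and $R=0$ otherwise.

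The family is local. We have $v(u,S)=0$ for $S<S_*$, while for $S\ge S_*$,
$$
v(u,S)\le\frac{4\delta}{2h_S}=\frac{2\delta}\sigma S^b\le\frac{2\delta}\sigma S_*^{b-1}\,S .
$$
Theorem 5.2 with $n=N$ gives cost at least $cN\sigma S_*^{1-b}/80$. Since $S_*=(B/(80\varepsilon))^{1/a}$, this is the claim. ∎

For $a=1$, the example also satisfies the bounds (A1)–(A3) of [1], uniformly in $N$ and $\eta$:

- The supports decrease with $S$, and $\mathrm d\kappa_{\gamma S}/\mathrm d\kappa_S\le2\gamma^b$ for $\gamma\ge1$. This bounds the weights in (A1). Here absolute continuity replaces the strict positivity of densities assumed in [1].
- The computed potential lies in $[1,3]$, which gives (A2).
- The marginal posterior is $\mu_0$ for $S<S_*$ and $\mu_\omega$ otherwise. This gives (A3) with constant $B$.

With a uniform prior and uniform proposals on a cube, [1, Proposition 5.6] also gives a uniform spectral gap. The lower bound is therefore not caused by slow mixing.

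Call a sampler *synchronous* if every accuracy it uses is used in at least $N$ calls. All the black-box variants in Remark 2.2 are synchronous, as are the longer mutation hierarchies suggested in [1, Remark 3.2].

**Corollary 5.4.** *Under the hypotheses of Theorem 3.1, every synchronous sampler that is $(N,\eta)$-accurate on the class has worst-case cost at least $2\eta NS_*$. For $a=1$, this equals $BN^{3/2}/40$.*

*Proof.* Use Example 5.3 with uniform $\omega$. Accuracy and Lemma 5.1 give $\mathbb EF^\circ_\omega\ge2\eta$. Given a history with no call at $S\ge S_*$, the signs are still uniform, and $F^\circ_\omega$ has conditional mean zero. Since $|F_\omega^\circ|\le1$, such a call occurs with probability at least $2\eta$. In that event, the sampler pays at least $NS_*$. ∎

Thus, for fixed $\eta$, rearranging the hierarchy within these samplers can improve the order $N^{3/2}\log N$ by at most the logarithm.

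## 6 Applications

### 6.1 Monte Carlo solvers

Let the solver return the mean of $\lceil S\rceil$ independent copies of a random vector $Y$, whose law may depend on $(u,S)$. Norms and inner products are those induced by $\Gamma^{-1}$.

**Proposition 6.1.** *Suppose $\Phi\le\overline\Phi$, and put $\xi=\langle G(u)-y,\,Y-\mathbb EY\rangle$. Assume that, uniformly in $(u,S)$,*
$$
\|\mathbb EY-G(u)\|\le A/S,\qquad\mathbb E\|Y-\mathbb EY\|^2\le A,\qquad\mathbb E|\xi|^3\le A\,\mathbb E\xi^2 .
$$
*Then Assumption 2.1 holds with $(a,b)=(1,\frac12)$ and with $\sigma,B$ depending only on $A,\overline\Phi$.*

The proof is in Appendix B. The third condition holds for uniformly bounded summands and for Gaussian summands of bounded covariance.

These solvers therefore allow cost $O(N^{5/4}\eta^{-1/2})$. Take $\eta=1/8$ and $N=\lceil2\log(16)\,\mathrm{tol}^{-2}\rceil$. By Hoeffding's inequality, the particle average of any fixed $|f|\le1$ is within $\mathrm{tol}$ of its posterior mean with probability at least $3/4$. This is the guarantee of [1, Theorem 4.2], at cost $O(\mathrm{tol}^{-5/2})$ instead of $O(\mathrm{tol}^{-3}\log\mathrm{tol}^{-1})$.

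**Example 6.2.** We apply Theorem 5.2, with $n=N$, to two sample-mean solvers for (7).

(i) *The exponent $5/4$ is needed for Gaussian summands.* Let $S_*=1/(2\delta)$. Take $Y\sim\mathcal N(2,1)$ for $S<S_*$ and $Y\sim\mathcal N(G_\omega(u),1)$ otherwise. Proposition 6.1 applies with an absolute $A$. Here $v=0$ below $S_*$, and $v(u,S)\le3\delta\sqrt S\le3\delta S_*^{-1/2}S$ from $S_*$ on. The worst-case cost is at least $cN^{5/4}\eta^{-1/2}$.

(ii) *The third condition cannot be dropped.* Let $\beta\sim\mathrm{Bernoulli}(4\delta^2)$ and
$$
Y=2+(G_\omega(u)-2)\,\beta/(4\delta^2).
$$
This summand is unbiased and has variance at most $1$. Since $v(u,S)\le4\delta^2\lceil S\rceil\le8\delta^2S$, the worst-case cost is at least $cN^{3/2}/\eta$. For $N=1$, this parallels [12, Proposition 4.1].

### 6.2 Smooth potentials

Smoothness allows one accurate call to serve many draws. We use the Hölder norm $\|\cdot\|_{C^\alpha}$ that bounds all derivatives up to order $\lceil\alpha\rceil-1$, together with the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of the highest ones.

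**Theorem 6.3.** *Let $\mu_0$ be uniform on $[0,1]^d$ and $(a,b)=(1,\frac12)$. Fix $\alpha>0$, $H\ge3$ and $\eta\le1/8$. Let $\mathcal C_\alpha(N,\eta)$ be the optimal worst-case cost over the problems satisfying Assumption 2.1 and $\|\Phi\|_{C^\alpha}\le H$. For all large $N$,*
$$
cN^\theta\le\mathcal C_\alpha(N,\eta)\le CN^\theta\log^3N,\qquad
\theta=\begin{cases}5/4,&\alpha\le d/2,\\ 3/4+d/(4\alpha),&d/2\le\alpha\le d,\\ 1,&\alpha\ge d,\end{cases}
$$
*where $c,C>0$ do not depend on $N$. For $\alpha\le d/2$, the logarithm can be omitted.*

The proof is in Appendix B. The lower bound uses Theorem 5.2 with as many cells as the smoothness permits. The upper bound accepts or rejects all particles in a small cube at once.

## 7 Conclusions

Under Assumption 2.1, we determined the order of the worst-case cost of nearly independent posterior draws from a black-box solver. At Monte Carlo rates, hierarchies shared by all particles cannot go below $N^{3/2}$. Choosing the accuracy at random for each proposal gives $N^{5/4}$, and no adaptive sampler does better on this class. On a cube, smoothness lowers the exponent exactly when it exceeds half the dimension.

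Two questions remain open: the exact logarithmic factors for $\alpha>d/2$, and the optimal cost when the posterior concentrates so strongly that the second term of (5) dominates. In the latter regime, tempered SMC is a natural replacement for Step 1 of Algorithm 2.

## A Proofs for Section 5

*Proof of Lemma 5.1.* Under $\mu_0$, the function $g=g_\omega$ has a symmetric law, with $|g|\le1$ and $\int g^2\,\mathrm d\mu_0=1/2$. Hence $\int e^{\mathrm itg}\,\mathrm d\mu_\omega=X+\mathrm iY$, where
$$
X=\int\cos(tg)\,\mathrm d\mu_0,\qquad Y=\delta\int g\sin(tg)\,\mathrm d\mu_0 .
$$
Since $t\le1/2$ and $N\delta t/2=10\eta$, the Taylor bounds for sine and cosine give
$$
1-\frac1{16N}\le X\le1,\qquad\frac{23}{24}\,10\eta\le NY\le10\eta .
$$
Also $Y\le\delta t/2\le1$. The angle $\vartheta=N\arctan(Y/X)$ therefore satisfies
$$
\frac\pi4NY\le\vartheta\le\frac{16}{15}\,10\eta<\frac\pi2.
$$
Using $\sin\vartheta\ge2\vartheta/\pi$, we obtain
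$$
\int F^\circ_\omega\,\mathrm d\mu_\omega^{\otimes N}=\operatorname{Im}(X+\mathrm iY)^N\ge X^N\sin\vartheta\ge\frac{15}{16}\cdot\frac{NY}2\ge4\eta .
$$

For the second claim, let $\mathbb E_0$ denote expectation when $\omega$ is uniform and the $u^i$ are independent prior draws, independent of $\omega$. Put $\Lambda=\prod_i(1+\delta g_\omega(u^i))$. Since $\eta\le1/8$, there is an absolute $K_0$ with
$$
\mathbb E_0(\Lambda-1)^2=(1+\delta^2/2)^N-1\le e^{800\eta^2}-1\le K_0^2\eta^2 .
$$
Next, $|V_j-[V_j]_K|\le V_j^2/K$, and
$$
\mathbb E_0V_j^4\le\frac N{2n}+\frac{3N^2}{4n^2}\le\frac Nn\Big(1+\frac Nn\Big).
$$
The Lipschitz property of the sine and orthogonality of the signs yield
$$
\mathbb E_0(F_\omega-F_\omega^\circ)^2\le\frac{t^2}{K^2}\sum_j\mathbb E_0V_j^4\le\frac1{4K_0^2}.
$$
Finally, $F_\omega-F^\circ_\omega$ is odd in $\omega$, so its $\mathbb E_0$-mean is zero. By Cauchy–Schwarz,
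$$
\big|\mathbb E_0[\Lambda(F_\omega-F^\circ_\omega)]\big|=\big|\mathbb E_0[(\Lambda-1)(F_\omega-F^\circ_\omega)]\big|\le\eta/2 .
$$
Together with the first claim, this gives $\mathbb E_0[\Lambda F_\omega]\ge3\eta$. ∎

## B Proofs for Section 6

*Proof of Proposition 6.1.* Let $k=\lceil S\rceil$, and let $\overline Y$ and $\overline\xi$ be the sample means. Then
$$
\widetilde\Phi_S(u)-\Phi(u)=\overline\xi+\langle G(u)-y,\,\mathbb EY-G(u)\rangle+\tfrac12\|\overline Y-G(u)\|^2 .
$$
The last two terms have total expected modulus at most $\big(A(2\overline\Phi)^{1/2}+(A+A^2)/2\big)/S$.

Let $\varsigma^2=\mathbb E\xi^2\le2\overline\Phi A$. If $\varsigma=0$, take $Z=0$. Otherwise we use the mean central limit theorem [18]: for centered i.i.d. summands of variance $\varsigma^2$, the 1-Wasserstein distance between the law of $\sqrt k\,\overline\xi/\varsigma$ and $\mathcal N(0,1)$ is at most $\mathbb E|\xi|^3/(\varsigma^3\sqrt k)$.

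We can thus couple $\overline\xi$ with $Z\sim\mathcal N(0,\varsigma^2/k)$ so that $\mathbb E|\overline\xi-Z|\le A/S$. This $Z$ is symmetric and satisfies $\mathbb E|Z|\le(2\overline\Phi A/S)^{1/2}$. Taking $R=\widetilde\Phi_S(u)-\Phi(u)-Z$ completes the proof. ∎

*Proof of Theorem 6.3.* Constants may depend on all parameters except $N$. They are uniform over the class.

**Lower bound.** Choose $\varphi\in C_c^\infty((0,1)^d)$ that is odd under $u_1\mapsto1-u_1$, with $|\varphi|\le1$ and $\int\varphi^2=1/2$. Split the cube into $n=\nu^d$ congruent cells, and let the $\varphi_j$ be rescaled copies of $\varphi$.

By the chain rule and the disjointness of the supports, $\|\Phi_\omega-2\|_{C^\alpha}\le C_2\delta\nu^\alpha$. For $\nu=\lfloor(C_2\delta)^{-1/\alpha}\rfloor$, all $\Phi_\omega$ lie in the class and $n\asymp N^{d/(2\alpha)}$. In Example 5.3 we have $\varepsilon/\lambda\asymp N^{1/4}$. Theorem 5.2 therefore gives
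$$
\mathcal C_\alpha(N,\eta)\ge cN^{1/4}\sqrt{N\min(n,N)},
$$
which is the claim for $\alpha\le d$.

For $\alpha>d$, take $n=1$ and $\sigma_0=\min(\sigma/3,\sqrt B)$. Let the solver return $G_\omega(u)+\sigma_0\zeta/\sqrt S$, with $\zeta\sim\mathcal N(0,1)$. Assumption 2.1 holds with $Z=G_\omega(u)\sigma_0\zeta/\sqrt S$ and $R=\sigma_0^2\zeta^2/(2S)$.

The two laws of a call have Kullback–Leibler divergence at most $8\delta^2S/\sigma_0^2$. By the chain rule, the two laws of the history have divergence at most $8\delta^2/\sigma_0^2$ times the worst-case cost.

By the first part of Lemma 5.1, the two product posteriors are at total variation distance at least $4\eta$. The two output laws are thus at distance at least $2\eta$. Pinsker's inequality requires divergence at least $8\eta^2$, so the cost is at least $\sigma_0^2\eta^2/\delta^2=\sigma_0^2N/1600$.

**Upper bound: construction.** For $\alpha\le d/2$, Theorem 3.1 applies. Let $\alpha>d/2$, and set
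$$
\tau=\frac1{\sqrt N\log N},\qquad n=\lceil\tau^{-1/\alpha}\rceil^d,\qquad\overline N=N/n .
$$
Then $\overline N$ grows at least like a positive power of $N$.

Split the cube into $n$ congruent cells. In each cell, use tensor-product Lagrange interpolation of degree $\lceil\alpha\rceil$, with equispaced nodes $x_1,\dots,x_I$ and basis functions $\ell_1,\dots,\ell_I$. Both $I$ and $\sup\sum_i|\ell_i|$ are constants. Since interpolation reproduces Taylor polynomials,
$$
\Big|\Phi-\sum_i\Phi(x_i)\ell_i\Big|\le C\tau\quad\text{on the cell.} \tag{10}
$$

Put $K=\overline N^{1/2}\log N$, $w=1/(IK)$ and $N'=4e^{\overline\Phi}N$. Proceed independently in each cell.

1. Let $P_i$ be the median of $2\lceil2\log_2N\rceil+1$ copies of $\widetilde\Phi_{S_0(w)}(x_i)$, projected onto $[0,\overline\Phi]$. Set $P=\sum_iP_i\ell_i$.
2. Draw a Poisson process $\Pi$ on the cell with intensity $N'e^{-P}$. Let
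$$
V_i=\sum_{x\in\Pi}\ell_i(x)-N'\int_{\text{cell}}\ell_ie^{-P}.
$$
If $\max_i|V_i|>K$, repeat this step.
3. Let $W=\sum_iV_iD_i\in[-1,1]$, where $D_i$ is an output of Algorithm 1 with input $(x_i,P_i,w,\tau)$. Draw $J\sim\mathrm{Poisson}(2)$ copies $W_j$, each with fresh $D_i$. Keep $\Pi$ with probability $\prod_{j\le J}(1-W_j)/2$. Otherwise return to Step 2 with the same pilots.

From the union of the kept configurations, draw $N$ points uniformly without replacement. If there are fewer than $N$, return arbitrary points.

**Upper bound: accuracy.** Condition on all pilots. Put $\overline D_i=\mathbb ED_i\in[-w,w]$ and $\Psi=\sum_i(P_i+\overline D_i)\ell_i$. By (6), Step 3 accepts with probability
$$
\exp\Big(-1-\sum_i\overline D_iV_i\Big)\;\propto\;\prod_{x\in\Pi}e^{P(x)-\Psi(x)},
$$
where the proportionality constant does not depend on $\Pi$. The kept configuration is therefore a Poisson process of intensity $N'e^{-\Psi}$, conditioned on $\max_i|V_i|\le K$.

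Under either intensity, $N'e^{-P}$ or $N'e^{-\Psi}$, the variable $V_i$ is a shifted compound Poisson variable with bounded jumps. Its variance is $O(\overline N)$ and its mean is $O(\overline Nw)=o(K)$. Bernstein's inequality gives
$$
\mathbb P(|V_i|>K)\le2e^{-c\log^2N}, \tag{11}
$$
whatever the pilots are. Removing the conditioning in all $n\le N$ cells thus changes the joint law by $o(1)$ in total variation.

By Lemma 4.1, all pilots satisfy $|P_i-\Phi(x_i)|\le w/4$, except with probability $nIN^{-2}=o(1)$. On that event, Proposition 4.2 and (10) give $|\Psi-\Phi|\le C\tau$ everywhere. For large $N$, the unconditioned process then has mean size at least $2N$, so it has at least $N$ points with probability $1-o(1)$.

Given that size, the selected points are i.i.d. with density proportional to $e^{-\Psi}$. By (1), their law is within $C\sqrt N\tau=o(1)$ of $(\mu^\star)^{\otimes N}$. Hence the sampler is $(N,\eta)$-accurate for large $N$.

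**Upper bound: cost.** By (6) and (11), each cell needs $O(1)$ trials in expectation, whatever its pilots are. Also $S_0(w)=O(w^{-2})=O(\overline N\log^2N)$. By (3), the total cost, including the pilots, is at most
$$
Cn\Big(\frac{\tau^{-1/2}}w+S_0(w)\log N\Big)\le C\Big(\sqrt{nN}\,N^{1/4}\log^{3/2}N+N\log^3N\Big).
$$
Since $\sqrt n\le CN^{d/(4\alpha)}\log N$, this is $O(N^\theta\log^3N)$. ∎
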